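# A sharp convergence theorem for the viscosity implicit midpoint rule for optimization and fixed point problems in CAT(κ) spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aremu, Izuchukwu, Ogwo and Mewomo proved that a viscosity method with a double implicit midpoint rule converges to a common solution of a monotone inclusion, an equilibrium problem and a fixed point problem in a complete CAT(0) space. We extend their theorem to complete CAT(κ) spaces with $\kappa>0$. The data act on the open ball of radius $\pi/(2\sqrt\kappa)$ about a common solution $p$, and the monotone operator and bifunction satisfy the range condition. The contraction $g$ may have any coefficient $\theta<1$, provided that $d(p,g(p))<(1-\theta)\pi/(2\sqrt\kappa)$. We show that each implicit step has a unique solution and that the iterates converge strongly from every point of the ball. The weights need only tend to zero, have a divergent sum and be negligible compared with the squares of the resolvent orders. An example on the three-sphere shows that the displacement bound is optimal for every $\theta\in(0,1)$. In CAT(0) spaces this bound disappears, and we recover the original theorem without its summability assumptions.

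## 1 Introduction

A geodesic in a metric space $(X,d)$ is a distance-preserving map from a compact interval into $X$. For $\kappa>0$, the space is CAT(κ) if points at distance less than $\pi/\sqrt\kappa$ are joined by geodesics, and triangles of perimeter less than $2\pi/\sqrt\kappa$ are at least as thin as their comparison triangles on the sphere of curvature $\kappa$. Comparison with the plane, with no restriction on size, defines CAT(0) spaces. A CAT(0) space is CAT(κ) for every $\kappa>0$ [4, Theorem II.1.12]. The larger class also contains spheres and their convex subsets.

Two problems are considered together with the fixed point problem for a nonexpansive mapping $T$. The Monotone Inclusion Problem asks for a zero of a monotone operator $A$. The Equilibrium Problem for a bifunction $f:D\times D\to\mathbb R$ asks for $z\in D$ such that $f(z,y)\ge0$ for all $y\in D$. We denote the set of common solutions by
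$$\Gamma:=F(T)\cap A^{-1}(0)\cap EP(f,D).$$

The Proximal Point Algorithm approaches such problems through resolvents. In CAT(0) spaces it was developed by Bačák [2] for convex functions, by Khatibzadeh and Ranjbar [11] for monotone operators, and by Kumam and Chaipunya [16] for bifunctions. In positive curvature, resolvents of convex functions were studied by Espínola and Nicolae [6] and by Kimura and Kohsaka [13], and resolvents of bifunctions by Kimura [12].

The Viscosity Iterative Method of Moudafi [18] obtains strong convergence by mixing each step with a contraction $g$. Its theory in CAT(0) spaces is well developed; see [7, 15] for recent quantitative results. In positive curvature, Piątek [19] and Kimura and Satô [14] treated constant $g$, that is, Halpern's method. The work closest to ours in that setting is Piątek [20]. It treats the explicit viscosity method for one nonexpansive mapping, under smallness restrictions on the contraction coefficient and on the region containing the data.

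The Implicit Midpoint Rule was combined with the viscosity method by Xu et al. [24] in Hilbert spaces and by Zhao et al. [25] in CAT(0) spaces. Aremu et al. [1] then introduced the scheme
$$
\begin{cases}
y_n=J^A_{\lambda_n}\circ J^f_{\mu_n}\left(\frac{x_n\oplus x_{n+1}}2\right),\\[2pt]
x_{n+1}=\alpha_n\, g\left(\frac{x_n\oplus x_{n+1}}2\right)\oplus(1-\alpha_n)Ty_n,\qquad n\ge1.
\end{cases}\tag{1.1}
$$
Their Theorem 3.2 gives strong convergence in complete CAT(0) spaces under the following conditions:

- (A1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (A2) $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
- (A3) $\{\lambda_n\}$ and $\{\mu_n\}$ are nondecreasing, and $\sum\sqrt{1-\lambda_{n-1}/\lambda_n}$ and $\sum\sqrt{1-\mu_{n-1}/\mu_n}$ are finite.

Nonpositive curvature is essential to that proof. On a sphere, projections and resolvents can expand distances. The mapping $P_\Gamma\circ g$ therefore need not be a contraction, and even the unique solvability of (1.1) is in question.

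Motivated by [1] and [20], we determine how far the theorem extends to positive curvature. We work on the open ball of radius $\pi/(2\sqrt\kappa)$ about a point $p\in\Gamma$ and assume the range condition for $A$ and $f$. Let $\theta$ be the contraction coefficient of $g$. Theorem 3.5 shows that (1.1) is well defined and converges strongly if
$$d(p,g(p))<(1-\theta)\frac{\pi}{2\sqrt\kappa},\tag{1.2}$$
(A1) holds, and $\alpha_n/\lambda_n^2\to0$, $\alpha_n/\mu_n^2\to0$. Example 4.2 shows that, for each $\theta\in(0,1)$, convergence can fail if $\pi/2$ in (1.2) is replaced by any larger constant. To our knowledge, this threshold is new even for the explicit method, which is treated in Corollary 3.8. Letting $\kappa\downarrow0$ gives [1, Theorem 3.2] without (A2) and (A3).

The proof rests on a four-point inequality for resolvents (Lemma 3.1). This inequality makes resolvents nonexpansive in the conformal metric $ds/\cos(\sqrt\kappa\,d(\cdot,p))$, while (1.2) makes $g$ a contraction in that metric on all sufficiently large closed sub-balls about $p$.

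Several ingredients come from earlier work. On a hemisphere, the conformal metric is the classical hyperbolic metric, and conformal changes of CAT(1) balls were studied by Lytchak and Stadler [17]. Our Lyapunov function is modelled on the one used by Jäger and Kaul [8] for harmonic maps; see also Kendall [10]. The reduction of a viscosity iteration to a Halpern iteration is due to Suzuki [22]. The condition $\alpha_n/\lambda_n^2\to0$ and the accompanying subsequence argument appear in Sulaver [21] for an explicit scheme in Hilbert spaces. The Euclidean cone is used for another fixed point problem in [26].

## 2 Preliminaries

Let $X$ be a complete CAT(κ) space with $\kappa>0$, let $p\in X$, and put
$$B:=\{x\in X: d(x,p)<\pi/(2\sqrt\kappa)\}.$$
Points of $B$ are joined by unique geodesics, and balls of radius less than $\pi/(2\sqrt\kappa)$ are convex [4, Proposition II.1.4]. We write $\alpha v\oplus(1-\alpha)x$ for the point of $[v,x]$ at distance $\alpha d(v,x)$ from $x$. The function $\omega(t):=t/\sin t$, with $\omega(0):=1$, is increasing on $[0,\pi)$.

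**Definition 2.1** For $x,y,z\in B$, with $d_\kappa:=\sqrt\kappa\,d$, set
$$\langle\overrightarrow{zx},\overrightarrow{zy}\rangle_\kappa:=\frac{\omega(d_\kappa(z,x))\,\omega(d_\kappa(z,y))}{\kappa}\big[\cos d_\kappa(x,y)-\cos d_\kappa(z,x)\cos d_\kappa(z,y)\big].$$
Its limit as $\kappa\downarrow0$ is the quasilinearization of Berg and Nikolaev [3],
$$\langle\overrightarrow{zx},\overrightarrow{zy}\rangle_0=\tfrac12\big(d^2(z,x)+d^2(z,y)-d^2(x,y)\big).$$

**Remark 2.2** We have
$$\langle\overrightarrow{zx},\overrightarrow{zy}\rangle_\kappa\le\langle\overrightarrow{zx},\overrightarrow{zy}\rangle_0.\tag{2.1}$$
Indeed, if the perimeter is less than $2\pi/\sqrt\kappa$, each side is $d(z,x)d(z,y)$ times the cosine of a comparison angle, and the spherical comparison angle is the larger one. Otherwise $\cos d_\kappa(x,y)\le\cos(d_\kappa(z,x)+d_\kappa(z,y))$, so the left side is at most $-d(z,x)d(z,y)$.

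The next two definitions are those of [9, 11, 16], with $\langle\cdot,\cdot\rangle_\kappa$ in place of $\langle\cdot,\cdot\rangle_0$ and with vectors attached to their base points.

**Definition 2.3** An operator $A$ on $B$ assigns to each $z\in B$ a possibly empty set $Az$ of formal vectors $t\overrightarrow{zx}$, where $t>0$ and $x\in B$. It is *monotone* if
$$t\langle\overrightarrow{zx},\overrightarrow{zw}\rangle_\kappa+s\langle\overrightarrow{wy},\overrightarrow{wz}\rangle_\kappa\le0\qquad\text{whenever } t\overrightarrow{zx}\in Az,\ s\overrightarrow{wy}\in Aw.$$
We write $z\in A^{-1}(0)$ if $t\overrightarrow{zz}\in Az$ for some $t>0$. The resolvent of order $\lambda>0$ is
$$J^A_\lambda x:=\{z\in B:\tfrac1\lambda\overrightarrow{zx}\in Az\}.$$
The *range condition* means that this set is nonempty for all $x\in B$ and $\lambda>0$.

**Definition 2.4** Let $D\subset B$. A bifunction $f:D\times D\to\mathbb R$ is *monotone* if $f(z,y)+f(y,z)\le0$ on $D\times D$. Put
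$$A_fz:=\{t\overrightarrow{zx}: f(z,y)\ge t\langle\overrightarrow{zx},\overrightarrow{zy}\rangle_\kappa\ \text{ for all } y\in D\}$$
for $z\in D$, and $A_fz:=\emptyset$ otherwise. We write $J^f_\mu:=J^{A_f}_\mu$, and say that $f$ satisfies the range condition if $A_f$ does. Clearly $A_f^{-1}(0)=EP(f,D)$, and $A_f$ is monotone if $f$ is.

Replacing $d$ by $\sqrt\kappa\,d$ and $f$ by $\kappa f$ reduces everything to $\kappa=1$. Except in Corollary 3.7, all lemmas and proofs use this normalization, and we drop the subscript. For $R\in(0,\pi/2)$ we put
$$K:=\{x:d(x,p)\le R\},\qquad c:=\cos R,\qquad h(x):=\cos d(x,p).$$
Thus $K$ is a complete CAT(1) space and $c\le h\le1$ on $K$.

**Lemma 2.5** ([4, Theorem II.3.14], [3]) *The Euclidean cone over $K$, with points $sx$ $(s\ge0,\ x\in K)$ and metric*
$$|sx-ty|^2=s^2+t^2-2st\cos d(x,y),$$
*is a CAT(0) space. In particular, any four of its points satisfy the Cauchy–Schwarz inequality*
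$$\tfrac12\big(|P_1-P_4|^2+|P_2-P_3|^2-|P_1-P_3|^2-|P_2-P_4|^2\big)\le|P_1-P_2|\,|P_3-P_4|.$$

For $v,x\in K$ and $\alpha\in(0,1)$ we use the notation
$$w=\alpha v\oplus(1-\alpha)x,\quad \ell=d(v,x),\quad a=\frac{\sin\alpha\ell}{\sin\ell},\quad b=\frac{\sin(1-\alpha)\ell}{\sin\ell},\quad\beta=\frac{a\,h(v)}{a\,h(v)+b\,h(x)},\tag{2.2}$$
with $a=\alpha$ and $b=1-\alpha$ if $\ell=0$. Elementary trigonometry gives $\alpha\le a\le\omega(2R)\alpha$, $b\ge1-\alpha$, and
$$a\cos d(w,v)+b\cos d(w,x)=1,\qquad \frac{1-b}{a}=\cos\ell+\sin\ell\tan\frac{\alpha\ell}2.\tag{2.3}$$

**Lemma 2.6** *In the notation (2.2), the following hold.*

(i) $\cos d(w,y)\ge a\cos d(v,y)+b\cos d(x,y)$ *for all $y\in K$.*

(ii) $\beta\ge c\alpha$ *and* $\dfrac{\beta}{1-\beta}\le\dfrac{\omega(2R)\,\alpha}{c(1-\alpha)}$.

(iii) *Let $v'\in K$ with $d(v,v')<2\pi-4R$, and let $w',a'$ correspond to $v',x,\alpha$. Then*
$$2\sin\tfrac12d(w,w')\le\sqrt{aa'}\,d(v,v').$$

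*Proof* (i) The cone over $[v,x]$ is a flat sector in which $w=av+bx$. Hence, with $\sigma=a+b$ and $\tau=a/\sigma$, the point $\sigma^{-1}w$ lies on the cone geodesic from $x$ to $v$ at parameter $\tau$. The CAT(0) inequality gives
$$|\sigma^{-1}w-y|^2\le\tau|v-y|^2+(1-\tau)|x-y|^2-\tau(1-\tau)|v-x|^2.$$
Equality holds if $y$ is replaced by the apex. Subtracting that equality gives (i).

(ii) By (i) with $y=p$, the denominator of $\beta$ is at most $h(w)\le1$. Now use the bounds on $a$, $b$ and $h$.

(iii) Put $\ell'=d(v',x)$, $e=d(v,v')$ and $\Delta=|\ell-\ell'|\le e$. The triangle $x,v,v'$ has perimeter less than $2\pi$. If $\gamma$ is its comparison angle at $x$, the spherical law of cosines gives
$$\sin^2\tfrac e2=\sin^2\tfrac\Delta2+H,\qquad H:=\sin\ell\sin\ell'\sin^2\tfrac\gamma2.$$
The CAT(1) inequality and $\alpha^2\le aa'$ then give
$$\sin^2\tfrac12d(w,w')\le\sin^2\tfrac{\alpha\Delta}2+aa'H\le aa'\Big(\tfrac{\Delta^2}4-\sin^2\tfrac\Delta2+\sin^2\tfrac e2\Big)\le aa'\,\tfrac{e^2}4,$$
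because $t^2-\sin^2t$ is increasing on $[0,\infty)$. □

The next lemma is a form of the usual construction of projections and asymptotic centres; compare [5, 13].

**Lemma 2.7** *Let $\Phi:K\to[-1,1]$ be continuous, with $\Phi(p)>0$ and $\Phi(w)\ge a\Phi(v)+b\Phi(x)$ for all data (2.2). Let $C\subset K$ be closed and convex with $p\in C$. Then $\Phi$ has a unique maximizer $\xi$ on $C$, and*
$$\Phi(y)\le\Phi(\xi)\cos d(\xi,y)\qquad(y\in C).$$

*Proof* Let $M=\sup_C\Phi>0$. Taking $\alpha=\frac12$ gives $2M\cos\frac12d(v,x)\ge\Phi(v)+\Phi(x)$ for $v,x\in C$. So maximizing sequences are Cauchy, and a maximizer $\xi$ exists. Taking $v=y$ and $x=\xi$ gives $\Phi(y)\le\frac{1-b}{a}\Phi(\xi)$. Let $\alpha\downarrow0$ and use (2.3). The resulting inequality also gives uniqueness. □

With $\Phi=\cos d(x,\cdot)$, Lemma 2.7 defines the nearest point projection $P_C:K\to C$. It is characterized by
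$$z=P_Cx\iff z\in C\ \text{ and }\ \langle\overrightarrow{zx},\overrightarrow{zy}\rangle\le0\ \text{ for all } y\in C.\tag{2.4}$$
For the reverse implication, $y=p$ gives $\cos d(x,z)>0$, and then $\cos d(x,y)\le\cos d(x,z)$ for all $y\in C$.

**Lemma 2.8** *Let $s_n\ge0$, $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. Each of the following conditions implies $s_n\to0$.*

(i) *For every $\varepsilon>0$, we have $s_{n+1}\le(1-\gamma_n)\max\{s_n,s_{n+1},\varepsilon\}+\gamma_n\varepsilon$ for all large $n$.*

(ii) [23] *$s_{n+1}\le(1-\gamma_n)s_n+\delta_n$ with $\sum|\delta_n|<\infty$.*

*Proof of (i).* Put $t_n=\max\{s_n-\varepsilon,0\}$. For large $n$ we have $t_{n+1}\le(1-\gamma_n)\max\{t_n,t_{n+1}\}$, which forces $t_{n+1}\le(1-\gamma_n)t_n$. Hence $t_n\to0$ for every $\varepsilon$. □

## 3 Main results

Our standing hypothesis is the following.

**(H)** $A$ is a monotone operator on $B$ and $f$ is a monotone bifunction on $D\subset B$, both satisfying the range condition. The mapping $T:B\to B$ is nonexpansive, $g:B\to B$ is a contraction with coefficient $\theta\in[0,1)$, and the centre $p$ of $B$ belongs to $\Gamma$.

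We first prove the inequality that replaces the nonexpansiveness of resolvents.

**Lemma 3.1** *Let $x,y,z,w\in B$ satisfy*
$$\langle\overrightarrow{zx},\overrightarrow{zp}\rangle\le0,\qquad\langle\overrightarrow{wy},\overrightarrow{wp}\rangle\le0,\qquad\langle\overrightarrow{zx},\overrightarrow{zw}\rangle+\langle\overrightarrow{wy},\overrightarrow{wz}\rangle\le0.$$
*Put $r=d(x,z)$ and $s=d(y,w)$. Then $0<h(x)\le h(z)\cos r$, $\ 0<h(y)\le h(w)\cos s$, and*
$$\sqrt{\cos r\cos s}\ \sin\tfrac12d(z,w)\le\sin\tfrac12d(x,y).\tag{3.1}$$

*Proof* The first two conclusions restate the first two hypotheses. In particular $r,s<\pi/2$, and by symmetry we may assume $r\ge s$. Put $\omega_1=\omega(r)$, $\omega_2=\omega(s)$, $\ell=d(z,w)$ and
$$N^2=(\omega_1-\omega_2)^2+2\omega_1\omega_2(1-\cos\ell).$$
Choose $K$ to contain the four points. Lemma 2.5, applied to $x,\ y,\ \omega_2z,\ \omega_1w$, gives
$$\omega_2\cos r+\omega_1\cos s-\omega_1\cos d(x,w)-\omega_2\cos d(y,z)\le2N\sin\tfrac12d(x,y).$$
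The third hypothesis says that
$$\omega_1\cos d(x,w)+\omega_2\cos d(y,z)\le(\omega_1\cos r+\omega_2\cos s)\cos\ell.$$
Adding these inequalities, we obtain
$$(\omega_1-\omega_2)(\cos s-\cos r)+(\omega_1\cos r+\omega_2\cos s)(1-\cos\ell)\le2N\sin\tfrac12d(x,y).\tag{3.2}$$

Let $\nu=\sqrt{\cos r\cos s/(\omega_1\omega_2)}$. Since $t\cot t$ is decreasing, $\cos s/\cos r\ge\omega_1/\omega_2\ge1$. Applying the increasing function $t\mapsto\sqrt t-1/\sqrt t$ yields
$$\cos s-\cos r\ge\nu(\omega_1-\omega_2).$$
Also $\omega_1\cos r+\omega_2\cos s\ge2\nu\omega_1\omega_2$ by the arithmetic–geometric mean inequality. So the left side of (3.2) is at least $\nu N^2$, and $\nu N\le2\sin\frac12d(x,y)$. Since $N\ge2\sqrt{\omega_1\omega_2}\sin(\ell/2)$, (3.1) follows. □

**Lemma 3.2** *Assume (H), and let $J$ be a resolvent of $A$ or of $A_f$. Then $J$ is single-valued and continuous on $K$, $J(K)\subset K$, and $F(J)$ is the zero set of the operator. For $x\in B$ and every zero $y$,*
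$$\cos d(x,Jx)>0,\qquad\cos d(x,y)\le\cos d(x,Jx)\cos d(Jx,y).\tag{3.3}$$

*Proof* If $z\in Jx$ and $y$ is a zero, monotonicity gives $\langle\overrightarrow{zx},\overrightarrow{zy}\rangle\le0$. Since $p$ is a zero, Lemma 3.1 applies to any $z\in Jx$ and $w\in Jx'$. It gives single-valuedness and (3.3). For $x\in K$ it also gives $h(Jx)\ge h(x)$ and $\cos d(x,Jx)\ge c$. Thus $J(K)\subset K$, and (3.1) implies continuity. Taking $x=y$ in (3.3) shows that zeros are fixed points, and the converse holds by definition. □

We now change the metric. For $x,y\in K$ put
$$\rho(x,y):=\inf_\gamma\int_\gamma\frac{ds}{h},$$
where $\gamma$ ranges over the rectifiable curves in $K$ from $x$ to $y$. Then $d\le\rho\le d/c$, so $(K,\rho)$ is complete. The symbol $\oplus$ continues to refer to $d$-geodesics.

**Lemma 3.3** *Assume (H) and $d(p,g(p))\le(1-\theta)R$.*

(i) *The mapping $T$, the resolvents of $A$ and $f$, and the projections $P_C$ of (2.4) are $\rho$-nonexpansive self-mappings of $K$.*

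(ii) *The mapping $g$ sends $K$ into $K$ and is a $\rho$-contraction with coefficient*
$$\vartheta:=\frac{\theta}{\theta+(1-\theta)c}<1.$$

(iii) *If $\rho(v,v')\le L_1\le L_2$ and $\rho(x,x')\le L_2$, then for $\alpha\in(0,1)$,*
$$\rho\big(\alpha v\oplus(1-\alpha)x,\ \alpha v'\oplus(1-\alpha)x'\big)\le L_2-c\alpha(L_2-L_1).$$

*Proof* Since $h$ is 1-Lipschitz,
$$\frac{d(x,y)}{h(x)+d(x,y)}\le\rho(x,y)\le\frac{d(x,y)}{h(x)-d(x,y)}\qquad\text{if } d(x,y)<c.\tag{3.4}$$
Say that $\gamma:[0,1]\to K$ has *weighted speed at most $L$* if, for every $t$,
$$\limsup_{s\to t}\frac{d(\gamma(s),\gamma(t))}{|s-t|}\le L\,h(\gamma(t)).$$
By (3.4), such a curve has pointwise $\rho$-Lipschitz constant at most $L$ everywhere, so $\rho(\gamma(0),\gamma(1))\le L$. Conversely, points with $\rho(x,y)<L$ are joined by such a curve: parametrize an almost minimizing curve proportionally to its weighted length. Consequently, $S:K\to K$ is $L$-Lipschitz for $\rho$ whenever
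$$\limsup_{y\to x}\frac{d(Sx,Sy)}{d(x,y)}\le L\,\frac{h(Sx)}{h(x)}\qquad\text{for all } x\in K.\tag{3.5}$$

(i) Since $Tp=p$, we have $h(Tx)\ge h(x)$. So $T(K)\subset K$, and (3.5) holds with $L=1$. If $S$ is a resolvent or a projection, the points $x,y,Sx,Sy$ satisfy the hypotheses of Lemma 3.1, by monotonicity or by (2.4). Hence $S$ is continuous, and the left side of (3.5) is at most $1/\cos d(x,Sx)\le h(Sx)/h(x)$.

(ii) For $x\in K$ we have $d(g(x),p)\le\theta d(x,p)+(1-\theta)R\le R$. Concavity of the cosine on $[0,\pi/2]$ gives
$$h(g(x))\ge\theta h(x)+(1-\theta)c\ge(\theta+(1-\theta)c)\,h(x).$$
So (3.5) holds with $L=\vartheta$.

(iii) Fix $\varepsilon>0$. Join $v$ to $v'$ and $x$ to $x'$ by curves $v(t)$ and $x(t)$ of weighted speeds at most $L_1+\varepsilon$ and $L_2+\varepsilon$. Let $w(t)=\alpha v(t)\oplus(1-\alpha)x(t)$. Apply Lemma 2.6(iii) to one endpoint at a time. With $a,b$ evaluated at $t$, we get
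$$\limsup_{s\to t}\frac{d(w(s),w(t))}{|s-t|}\le a\,h(v(t))(L_1+\varepsilon)+b\,h(x(t))(L_2+\varepsilon).$$
By Lemma 2.6(i), $a\,h(v(t))+b\,h(x(t))\le h(w(t))$. The right side above is therefore at most
$$h(w(t))\,\big[L_2+\varepsilon-\beta(L_2-L_1)\big].$$
Now use $\beta\ge c\alpha$ and let $\varepsilon\downarrow0$. □

**Lemma 3.4** *Assume (H). The set $\Gamma\cap K$ is closed and convex; write $P:=P_{\Gamma\cap K}$. Let $m_n\in K$, $z_n=J^f_{\mu_n}m_n$ and $y_n=J^A_{\lambda_n}z_n$, and suppose that*
$$\frac{d(m_n,z_n)}{\min\{1,\mu_n\}}\to0,\qquad\frac{d(z_n,y_n)}{\min\{1,\lambda_n\}}\to0,\qquad d(y_n,Ty_n)\to0.$$
*Then $\limsup_n\cos d(u,Ty_n)\le\cos d(u,Pu)$ for every $u\in K$.*

*Proof* Closedness follows from Lemma 3.2. Let $v,x\in\Gamma\cap K$ and let $w$ be as in (2.2). By (2.3) and Lemma 2.6(i),
$$1\le a\cos d(Tw,v)+b\cos d(Tw,x)\le\cos d(w,Tw).$$
In the same way, (3.3) gives $1\le\cos^2d(w,Jw)$ for each resolvent $J$. Thus $w\in\Gamma$.

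For the second assertion, pass to a subsequence along which the upper limit is a limit, and define
$$\Phi(y):=\liminf_n\cos d(y_n,y).$$
This function is unchanged if $y_n$ is replaced by $z_n$ or $Ty_n$. It is 1-Lipschitz and $\Phi(p)\ge c$. By Lemma 2.6(i), it satisfies the hypotheses of Lemma 2.7. Let $\xi$ be its maximizer on $K$.

Nonexpansiveness gives $\Phi(T\xi)\ge\Phi(\xi)$, so $T\xi=\xi$. Next let $w=J^A_1\xi$. Definition 2.1 and the triangle inequality give
$$|\langle\overrightarrow{zx},\overrightarrow{zy}\rangle|\le2\omega(2R)^2d(z,x)\qquad(x,y,z\in K).$$
By monotonicity,
$$\langle\overrightarrow{w\xi},\overrightarrow{wy_n}\rangle\le-\frac1{\lambda_n}\langle\overrightarrow{y_nz_n},\overrightarrow{y_nw}\rangle\longrightarrow0.$$
Hence $\cos d(\xi,y_n)\le\cos d(w,\xi)\cos d(w,y_n)+o(1)$. Since $\cos d(w,\xi)>0$,
$$0<\Phi(\xi)\le\cos d(w,\xi)\,\Phi(w)\le\cos d(w,\xi)\,\Phi(\xi).$$
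So $w=\xi$, and $\xi\in A^{-1}(0)$. The same argument with $A_f$, $m_n$ and $z_n$ gives $\xi\in EP(f,D)$.

Thus $\xi\in\Gamma\cap K$. By Lemma 2.7,
$$\Phi(u)\le\Phi(\xi)\cos d(\xi,u)\le\max\{0,\cos d(\xi,u)\}\le\cos d(u,Pu).\qquad\square$$

**Theorem 3.5** *Let $X$ be a complete CAT(κ) space with $\kappa>0$, and assume (H) and*
$$d(p,g(p))<(1-\theta)\frac{\pi}{2\sqrt\kappa}.$$
*Let $\{\alpha_n\}\subset(0,1)$ and $\{\lambda_n\},\{\mu_n\}\subset(0,\infty)$ satisfy*

- (C1) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- (C2) *$\alpha_n/\lambda_n^2\to0$ and $\alpha_n/\mu_n^2\to0$.*

*Then, for every $x_1\in B$, exactly one sequence $\{x_n\}$ in $B$ satisfies (1.1). It converges strongly to the unique point $q\in\Gamma$ such that*
$$\langle\overrightarrow{q\,g(q)},\overrightarrow{qy}\rangle_\kappa\le0\qquad\text{for all } y\in\Gamma.\tag{3.6}$$

**Remark 3.6** Given (C1), condition (C2) holds whenever $\{\lambda_n\}$ and $\{\mu_n\}$ are bounded away from zero, and in particular under (A3). No monotonicity or bounded variation of the parameters is required.

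*Proof of Theorem 3.5.* Call $R\in(0,\pi/2)$ *admissible* if $d(x_1,p)\le R$ and $d(p,g(p))\le(1-\theta)R$. Every $R$ close enough to $\pi/2$ is admissible. Fix one, and put $S_n=T\circ J^A_{\lambda_n}\circ J^f_{\mu_n}$.

**STEP 1: The scheme is well defined.** Given $x_n\in K$, let $m(y)=\frac{x_n\oplus y}2$. By Lemma 3.3(iii) with $L_1=0$, the mapping $m$ is a $\rho$-contraction with coefficient $1-c/2$. By all three parts of that lemma, so is
$$y\mapsto\alpha_ng(m(y))\oplus(1-\alpha_n)S_nm(y).$$
Its unique fixed point in $K$ is $x_{n+1}$. Any two solutions in $B$ lie in $K$ for some admissible $R$, so uniqueness holds in $B$.

The mapping $P\circ g$ is also a $\rho$-contraction of $K$. Let $q$ be its fixed point and put $u=g(q)$, so that $q=Pu$. The preceding argument, with the constant mapping $u$ in place of $g$, defines a sequence $\{u_n\}\subset K$ by $u_1=x_1$ and
$$m_n=\tfrac{u_n\oplus u_{n+1}}2,\quad z_n=J^f_{\mu_n}m_n,\quad y_n=J^A_{\lambda_n}z_n,\quad u_{n+1}=\alpha_nu\oplus(1-\alpha_n)Ty_n.$$
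In Steps 2 and 3, $y_n$ refers to this auxiliary sequence.

**STEP 2: A Lyapunov inequality.** Define
$$V(x):=\frac{1-\cos d(x,q)}{h(x)}\qquad(x\in K).$$
Since $T$ fixes $p$ and $q$, we have $V(Tx)\le V(x)$. For a resolvent $J$ and $r=d(x,Jx)$, inequality (3.3) with $y=q$ and with $y=p$ gives
$$V(Jx)\le\frac{\cos r-\cos d(x,q)}{h(x)}\le V(x)-(1-\cos r).\tag{3.7}$$
In the notation (2.2), Lemma 2.6(i) with $y=q$ and with $y=p$ gives
$$V(w)\le\frac{1-a\cos d(v,q)-b\cos d(x,q)}{a\,h(v)+b\,h(x)}.\tag{3.8}$$
For $\alpha=\frac12$ we have $a=b=1/(2\cos\frac\ell2)$, and (3.8) becomes
$$V(w)\le\frac{h(v)V(v)+h(x)V(x)-2(1-\cos\frac\ell2)}{h(v)+h(x)}\le\max\{V(v),V(x)\}-\big(1-\cos\tfrac\ell2\big).$$
Writing $v_n=V(u_n)$, we conclude that $V(Ty_n)\le\max\{v_n,v_{n+1}\}-\Delta_n$, where
$$\Delta_n:=\big(1-\cos\tfrac12d(u_n,u_{n+1})\big)+\big(1-\cos d(m_n,z_n)\big)+\big(1-\cos d(z_n,y_n)\big).$$

Now apply (3.8) and (2.3) with $v=u$, $x=Ty_n$ and $\alpha=\alpha_n$. Let $\ell_n=d(u,Ty_n)$, and let $\beta_n$ be the corresponding weight in (2.2). Then
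$$v_{n+1}\le(1-\beta_n)V(Ty_n)+\beta_nE_n,\qquad E_n:=\frac{\cos\ell_n-\cos d(u,q)+\sin\ell_n\tan(\alpha_n\ell_n/2)}{h(u)}.\tag{3.9}$$
The sequence $\{E_n\}$ is bounded, and
$$v_{n+1}\le(1-\beta_n)\max\{v_n,v_{n+1}\}+\beta_nE_n-(1-\beta_n)\Delta_n.\tag{3.10}$$

**STEP 3: We show that $u_n\to q$.** Fix $\varepsilon>0$. We claim that, for all large $n$,
$$\beta_nE_n-(1-\beta_n)\Delta_n\le\beta_n\varepsilon.$$
Otherwise there is a subsequence along which $E_n>\varepsilon$ and
$$\Delta_n\le\frac{\beta_n}{1-\beta_n}E_n=O(\alpha_n),$$
by Lemma 2.6(ii). Along it, $d(u_n,u_{n+1})$, $d(m_n,z_n)$ and $d(z_n,y_n)$ are $O(\sqrt{\alpha_n})$. Since $d(u_{n+1},Ty_n)\le\pi\alpha_n$, we also have $d(y_n,Ty_n)\to0$ along it.

By (C1) and (C2), Lemma 3.4 applies to this subsequence and gives $\limsup\cos\ell_n\le\cos d(u,q)$. Thus $\limsup E_n\le0$ along it, a contradiction. This proves the claim.

Since $\beta_n\ge c\alpha_n$, (3.10) and Lemma 2.8(i) give $v_n\to0$. Hence $u_n\to q$ and $m_n\to q$.

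**STEP 4: We show that $x_n\to q$.** Put $\bar x_n=\frac{x_n\oplus x_{n+1}}2$ and $e_n=\rho(x_n,u_n)$. Fix $\varepsilon>0$ and let $M_n=\max\{e_n,e_{n+1},\varepsilon\}$. By Lemma 3.3,
$$\rho(S_n\bar x_n,S_nm_n)\le\rho(\bar x_n,m_n)\le M_n.$$
Since $m_n\to q$, for all large $n$ we also have
$$\rho(g(\bar x_n),u)\le\vartheta\big(M_n+\rho(m_n,q)\big)\le\tfrac{1+\vartheta}2M_n.$$
Lemma 3.3(iii) now yields
$$e_{n+1}\le\Big(1-\tfrac{c(1-\vartheta)}2\alpha_n\Big)M_n.$$
By Lemma 2.8(i), $e_n\to0$, and so $x_n\to q$.

**STEP 5: The variational inequality.** The sequence $\{x_n\}$, and hence its limit $q$, does not depend on the admissible radius $R$. By (2.4), $q$ is the only solution of (3.6) with $\Gamma$ replaced by $\Gamma\cap K$, for every such $R$. These sets increase to $\Gamma$. Therefore $q$ solves (3.6) and is its only solution. □

The first corollary contains [1, Theorem 3.2]. Its notions of monotone operator and resolvent are those of [1], formed with $\langle\cdot,\cdot\rangle_0$. The hypotheses on $f$ in [1] include monotonicity, and are used there to obtain everywhere defined resolvents [1, Theorem 2.14 and Remark 2.15].

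**Corollary 3.7** *Let $X$ be a complete CAT(0) space and let $A:X\to2^{X^*}$ be a monotone operator satisfying the range condition. Let $f$ be a monotone bifunction on $D\subset X$ whose resolvents are defined on $X$. Let $T:X\to X$ be nonexpansive, let $g:X\to X$ be a contraction, and suppose that $\Gamma\neq\emptyset$. Under (C1) and (C2), for every $x_1\in X$ the scheme (1.1) defines a unique sequence. It converges strongly to the unique $q\in\Gamma$ with $\langle\overrightarrow{q\,g(q)},\overrightarrow{qy}\rangle_0\le0$ for all $y\in\Gamma$.*

*Proof* Fix $p\in\Gamma$, and take $\kappa>0$ so small that $x_1\in B$ and (1.2) holds. Then $g(B)\subset B$. The mapping $T$ and the resolvents are nonexpansive and fix $p$, so they also preserve $B$.

By (2.1), the operator
$$z\mapsto\{t\overrightarrow{zx}:t>0,\ x\in B,\ [t\overrightarrow{zx}]\in Az\}$$
on $B$ is monotone in the sense of Definition 2.3. Also by (2.1), the given resolvent of $f$ satisfies the inequality of Definition 2.4 on $D\cap B$. By Lemma 3.2, the new resolvents are the restrictions of the given ones, and the new solution set is $\Gamma\cap B$. So Theorem 3.5 applies.

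The balls $B$ exhaust $X$ as $\kappa\downarrow0$, so the sequence is unique in $X$ and its limit does not depend on $\kappa$. Letting $\kappa\downarrow0$ in (3.6) gives the stated inequality. By (2.1), any solution of that inequality solves (3.6) for small $\kappa$, which gives uniqueness. □

The same threshold applies to the explicit viscosity method.

**Corollary 3.8** *Let $X$ be a complete CAT(κ) space with $\kappa>0$. Assume (H), (1.2), (A1) and (A2), with $\alpha_n\in(0,1)$. Fix $\lambda,\mu>0$ and put $S=T\circ J^A_\lambda\circ J^f_\mu$. For every $x_1\in B$, the sequence*
$$x_{n+1}=\alpha_ng(x_n)\oplus(1-\alpha_n)Sx_n$$
*converges strongly to the solution $q$ of (3.6).*

*Proof* Keep the notation of the proof of Theorem 3.5, now with $m_n=u_n$ and $\bar x_n=x_n$. By Lemma 3.3,
$$\rho(u_{n+1},u_n)\le(1-c\alpha_n)\rho(u_n,u_{n-1})+\tfrac\pi c|\alpha_n-\alpha_{n-1}|.$$
Lemma 2.8(ii) gives $d(u_n,u_{n+1})\to0$, and hence $d(u_n,Su_n)\to0$. Since $V$ is Lipschitz on $K$, we get $V(u_n)-V(Su_n)\to0$. By (3.7), $d(u_n,z_n)\to0$ and $d(z_n,y_n)\to0$, so also $d(y_n,Ty_n)\to0$.

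Lemma 3.4 gives $\limsup E_n\le0$, while (3.9) gives $v_{n+1}\le(1-\beta_n)v_n+\beta_nE_n$. Hence $u_n\to q$ by Lemma 2.8(i). Step 4 applies unchanged. □

For minimization problems the range condition holds automatically.

**Corollary 3.9** *Let $X$ be a complete CAT(κ) space with $\kappa>0$. Let $\varphi_1,\varphi_2:B\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Let $T:B\to B$ be nonexpansive, let $g:B\to B$ be a $\theta$-contraction satisfying (1.2), and suppose that*
$$p\in\Gamma:=F(T)\cap\operatorname{argmin}\varphi_1\cap\operatorname{argmin}\varphi_2.$$
*Then the proximal mappings*
$$J^{\varphi_i}_\mu x:=\operatorname*{argmin}_{y\in B}\Big[\varphi_i(y)+\frac1{2\mu}d^2(x,y)\Big]$$
*are well defined. Under (C1) and (C2), the conclusion of Theorem 3.5 holds with $J^{\varphi_1}_{\lambda_n}\circ J^{\varphi_2}_{\mu_n}$ in place of $J^A_{\lambda_n}\circ J^f_{\mu_n}$.*

*Proof* Write $\varphi=\varphi_i$, and let $f(z,y)=\varphi(y)-\varphi(z)$ on $D=\operatorname{dom}\varphi$. This bifunction is monotone and $EP(f,D)=\operatorname{argmin}\varphi$. It suffices to show that $J^f_\mu$ is everywhere defined and equals the proximal mapping.

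Fix $x\in B$ and $R\in(d(x,p),\pi/2)$. Put
$$Q=\varphi+\frac{d^2(x,\cdot)}{2\mu},\qquad C=\{y\in K:d(x,y)\le R\}.$$
The function $\frac12\arccos^2t$ is convex on $(0,1]$, with derivative $-\omega(\arccos t)\le-1$. Lemma 2.6(i) therefore gives
$$Q\big(\tfrac{y\oplus y'}2\big)\le\tfrac12Q(y)+\tfrac12Q(y')-\tfrac c\mu\big(1-\cos\tfrac12d(y,y')\big)\qquad(y,y'\in C).$$
Since $Q$ is lower semicontinuous and bounded below, it has a unique minimizer $z$ on $C$.

For $y\in D$, let $y_\alpha=\alpha y\oplus(1-\alpha)z$. Expanding Lemma 2.6(i) at $\alpha=0$ gives
$$\tfrac12d^2(x,y_\alpha)\le\tfrac12d^2(x,z)-\alpha\langle\overrightarrow{zx},\overrightarrow{zy}\rangle+o(\alpha).$$
If $y_\alpha\in C$ for small $\alpha$, minimality of $z$ and convexity of $\varphi$ yield
$$\varphi(y)-\varphi(z)\ge\tfrac1\mu\langle\overrightarrow{zx},\overrightarrow{zy}\rangle.\tag{3.11}$$
Taking $y=p$ gives $h(x)\le h(z)\cos d(x,z)$. So both $d(z,p)$ and $d(z,x)$ are at most $d(x,p)<R$. Thus $z$ is an interior point of $C$, and (3.11) holds for every $y\in D$. This means that $z\in J^f_\mu x$.

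By Lemma 3.2, $z$ does not depend on $R$. Finally, $Q(y)>Q(p)$ whenever $d(x,y)\ge\pi/2$. Hence $z$ is the unique minimizer of $Q$ on $B$. □

## 4 Examples

The first example gives operators satisfying (H) that need not come from convex functions.

**Example 4.1** Let $B$ be the open hemisphere about $p$ in the unit sphere $\mathbb S^k$. Here $\langle\overrightarrow{zx},\overrightarrow{zy}\rangle$ is the Riemannian inner product of $\log_zx$ and $\log_zy$. Let $Y$ be a continuous vector field on $B$, monotone in the Riemannian sense, with $Y(p)=0$. Then
$$Az:=\{t\overrightarrow{zx}:t\log_zx=Y(z)\}$$
is a monotone operator with the same zeros as $Y$. For $x\in B$ and $R\in(d(x,p),\pi/2)$, the field $z\mapsto\log_zx-\lambda Y(z)$ has positive inner product with $\log_zp$ on the boundary of $K$. It therefore vanishes somewhere in $K$, so $A$ satisfies the range condition.

The second example shows that (1.2) is optimal.

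**Example 4.2** *Let $\theta\in(0,1)$ and $(1-\theta)\pi/2<\delta<\pi/2$. There are a closed cap $X\subset\mathbb S^3$ of radius less than $\pi/2$ about $p$, data satisfying (H) with $d(p,g(p))=\delta$, a point $x_1\in X$ and a number $\alpha_*>0$ with the following property. If (C1) holds and $\sup_n\alpha_n\le\alpha_*$, then for any $\{\lambda_n\}$ and $\{\mu_n\}$ there are sequences starting at $x_1$ that satisfy (1.1), and none of them converges. This happens although (3.6) has exactly one solution.*

*Construction.* Write points of $\mathbb S^3\subset\mathbb R\times\mathbb C\times\mathbb R$ as $x=(h,\zeta,t)$, and let $p=(1,0,0)$. Choose $\theta'\in(0,\theta)$ such that $s_0:=(\pi/2-\delta)/\theta'<\pi/2$, and put
$$L=\tan s_0,\qquad\eta=\sqrt{(\theta^2-\theta'^2)/2}.$$
Choose $\varepsilon\in(0,\pi/2-\delta)$ so small that $\Lambda:=\eta/\sin\varepsilon>\sqrt{1+4L^2}$. Then choose $R<\pi/2$ with $\tan R\ge2L$ and $\cos R\le(\sin\varepsilon)/\sqrt2$.

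Let $X$ be the closed cap of radius $R$ about $p$, so that $X=K=B$, and let $D=\{x\in X:t=0\}$. Take $T=I$, $Az=\{s\overrightarrow{zz}:s>0\}$ and $f=0$. Then
$$\Gamma=D,\qquad J^A_\lambda=I,\qquad J^f_\mu x=P_Dx=\frac{(h,\zeta,0)}{\sqrt{1-t^2}}.$$
Define
$$\psi(x)=\min\{\delta+\theta'd(x,p),\ \tfrac\pi2-\varepsilon\},\qquad G(x)=\big(\cos\psi(x),\ \eta(1+i)\zeta,\ \sin\psi(x)\big),\qquad g=\frac G{|G|}.$$
Since $1\le|G|\le\sqrt2$, the first coordinate of $g(x)$ is at least $(\sin\varepsilon)/\sqrt2$. Thus $g(X)\subset X$. Along a unit speed geodesic, $G$ has speed at most $\sqrt{\theta'^2+2\eta^2}=\theta$, and radial projection from $\{|G|\ge1\}$ does not increase length. So $g$ is a $\theta$-contraction. Moreover $g(p)=(\cos\delta,0,\sin\delta)$, so $d(p,g(p))=\delta$.

*Verification.* Each step of (1.1) is solvable by Brouwer's theorem. Put
$$Z(x)=\frac\zeta h,\qquad W(x)=Z(g(x))=\frac{\eta(1+i)\zeta}{\cos\psi(x)}.$$
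Then $W(x)$ is a positive multiple of $(1+i)Z(x)$, so
$$W(x)=Z(x)\iff Z(x)=0.\tag{4.1}$$
The projection $P_D$ preserves $Z$, and $Z$ is injective on $D$. By (2.4) and (4.1), $p$ is the only solution of (3.6).

On the sphere, $w=av+bx$ in the notation (2.2), so $Z(w)=\beta Z(v)+(1-\beta)Z(x)$. Let $\{x_n\}$ satisfy (1.1), and write $Z_n=Z(x_n)$ and $\bar x_n=\frac{x_n\oplus x_{n+1}}2$. Then
$$Z(\bar x_n)=(1-\tau_n)Z_n+\tau_nZ_{n+1},\qquad Z_{n+1}=\beta_nW(\bar x_n)+(1-\beta_n)Z(\bar x_n),$$
where $0<\tau_n\le1-c/2$ and $\beta_n$ obeys Lemma 2.6(ii). Therefore
$$Z_{n+1}-Z_n=\sigma_n\big(W(\bar x_n)-Z_n\big),\qquad\sigma_n=\frac{\beta_n}{1-(1-\beta_n)\tau_n}.\tag{4.2}$$
If $\alpha_*\le\frac12$, then $c\alpha_n\le\sigma_n\le C_0\alpha_n$, with $C_0$ depending only on $R$.

Take $x_1\in D$ with $|Z_1|=L$. Every $x_n$ lies within $\pi\alpha_*$ of $D$, and (4.2) gives $|Z_{n+1}-Z_n|=O(\alpha_*)$. The map $x\mapsto(Z(x),t)$ is a homeomorphism of the compact set $X$ onto its image. Hence $d(\bar x_n,P_Dx_n)\to0$ as $\alpha_*\to0$, uniformly in $n$ and in the chosen sequence.

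On the annulus $\{x\in D:L\le|Z(x)|\le2L\}$ we have $d(x,p)\ge s_0$, so $\psi=\pi/2-\varepsilon$. There,
$$\operatorname{Re}\big((W-Z)\overline Z\big)=|Z|^2\Big(\frac{\Lambda}{\sqrt{1+|Z|^2}}-1\Big)\ge L^2\Big(\frac\Lambda{\sqrt{1+4L^2}}-1\Big)>0.$$
By uniform continuity of $W$ and (4.2), we can fix $\alpha_*$ so small that both of the following hold:

- if $L\le|Z_n|\le2L$, then $|Z_{n+1}|\ge|Z_n|$;
- if $|Z_n|>2L$, then $|Z_{n+1}|\ge L$.

Thus $|Z_n|\ge L$ for all $n$. If $x_n\to x^*$, then (4.2) and $\sum\sigma_n=\infty$ force $W(x^*)=Z(x^*)$. This contradicts (4.1). □

**Remark 4.3** The choice $\alpha_n=1/(n+n_0)$ with $n_0$ large and $\lambda_n=\mu_n=1$ satisfies (A1)–(A3), so those conditions do not prevent the failure. The same proof, with $\bar x_n=x_n$ and $\tau_n=0$, shows that (1.2) is optimal in Corollary 3.8.

Equality cannot be allowed in (1.2) either. On $B=(-\pi/2,\pi/2)\subset\mathbb R$, take $T$ and all resolvents to be the identity, and let $g(x)=\theta x+(1-\theta)\pi/2$. Then (3.6) has no solution in $B$.

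## 5 Conclusion

We have extended the double implicit midpoint theorem of Aremu et al. to balls of radius $\pi/(2\sqrt\kappa)$ about a common solution in complete CAT(κ) spaces. Under (C1) and (C2), the method is well posed and strongly convergent for every contraction satisfying (1.2), and that bound cannot be improved for any $\theta\in(0,1)$. As in the CAT(0) theory, the range condition is a hypothesis for general operators and bifunctions. We have verified it for convex minimization and for continuous monotone vector fields on hemispheres. In Hadamard spaces no displacement bound is needed, (A2) can be dropped, and (A3) can be weakened to (C2).
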